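# MAQ: Monotone Asymptotically Anytime-Valid Quantile Guardrails and Their Exact Price

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**Motivation.** A latency guardrail raises an alarm when a lower confidence limit for the quantile treatment effect (QTE) exceeds zero. The CAQ method of Lu and Oh [1] supplies such a limit for clustered, continuously monitored data. The limit is $\hat\Delta-\sqrt{h_{\rm T}^2+h_{\rm C}^2}$, where each $h$ is half the gap between two order statistics around an arm's sample quantile.

Suppose the alarm is on and the upper treatment order statistic exceeds the treatment sample quantile. Delay by $M$ every treatment request slower than that quantile. The estimate, the cluster-robust variance and the selected ranks stay the same, but $h_{\rm T}$ grows by $M/2$. For large $M$ the alarm disappears, although the release has only become worse. A team would therefore like three properties together:

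1. **Monotonicity:** slowing the treatment or speeding up the control never lowers the limit.
2. **Honesty:** the error bound holds uniformly over the laws that satisfy CAQ's assumptions, rather than one law at a time.
3. **CAQ's width:** the limit is asymptotically as tight as CAQ's.

**Contribution.** These properties are compatible for one arm. We show that they are incompatible for a QTE at levels $\alpha\le0.05$, and we find the exact trade-off. Throughout, cluster sizes have a known bound and the arms have equal numbers of units. Asymptotic statements tune the boundary to a planned sample size that tends to infinity.

- In finite samples, every monotone limit is dominated by the projection of a joint confidence set for the two quantiles. This set uses only threshold exceedances and has the same error bound (Theorem 1).
- A monotone limit that is asymptotically as tight as a given boundary has worst-case error at least a planar Brownian crossing probability (Theorem 2). For shift-equivariant limits that ignore arrival order, it is enough to have the same power.
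- A monotone cluster-robust method, **MAQ**, attains this bound whenever the bound is below $1/2$ (Theorem 3).

At a single look, the one-sided 5% multiplier must rise from $1.645$ to $2.057$ if it is to hold at all ratios of the arms' scales. Under continuous monitoring, MAQ becomes asymptotically honest once the square root inside CAQ's logarithm is deleted. No smaller exponent keeps the error of order $\alpha$.

Earlier work supplies procedures, but we know of no lower bound for this problem. Price and Bonett [2] combine order-statistic standard errors in quadrature. Howard and Ramdas [3] and Miller [4] optimize a two-arm statistic over an unknown common threshold for i.i.d. data. That is the intersection-union idea [5], which MAQ borrows and Theorem 1 shows to be unavoidable. Laska and Meisner [6] used monotonicity to single out an intersection-union test in a different problem.

The percentile bootstrap [7] and the melded intervals of Fay, Proschan and Brittain [8] are monotone. The latter were suggested to inherit guaranteed coverage from their one-sample ingredients. Proposition 7 shows that this fails for a difference of medians.

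## 2. Setup and Method

**Setup.** There are $k$ independent arms, with i.i.d. units within each arm. Unit $i$ of arm $a$ has $N_{ai}\in\{1,\dots,N_*\}$ arbitrarily dependent events $X_{aij}$. For levels $p_a\in(0,1)$, put

$$S_{ai}(x)=\#\{j:X_{aij}\le x\},\qquad F_a(x)=\frac{\mathbb E S_{ai}(x)}{\mathbb E N_{ai}},\qquad \xi_{ai}(x)=p_aN_{ai}-S_{ai}(x).$$

Let $\theta_a=\inf\{x:F_a(x)\ge p_a\}$. The target is $\Delta=\theta_1+\dots+\theta_k$. The QTE is the case $k=2$: arm 1 is the treatment, with $p_1=p$, and arm 2 holds the *negated* control events, with $p_2=1-p$. Larger $k$ covers sums of QTEs over segments.

A law is *regular* if it meets the assumptions of [1]. That is, each $F_a$ is $C^2$ near $\theta_a$, with $f_a=F_a'(\theta_a)>0$, and $\tau_a^2=\operatorname{var}\xi_{ai}(\theta_a)>0$. For a regular law define

$$\sigma_a=\frac{\tau_a}{f_a\,\mathbb EN_{ai}},\qquad \mathrm{SE}_K=\frac{\|\sigma\|}{\sqrt K},\qquad v=\frac{\sigma}{\|\sigma\|}.$$

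Here $\mathrm{SE}_K$ is the asymptotic standard error of $\hat\Delta_K$, the sum of the pooled sample quantiles after $K$ units per arm. We call $v$ the *direction* of the law. It lies in $\mathbb S=\{v\in[0,\infty)^k:\|v\|=1\}$.

A *limit* is a sequence $\underline\Delta_K$ of statistics of the first $K$ units per arm, equal to $-\infty$ when no look is taken. It is *monotone* if increasing event values never decreases any $\underline\Delta_K$. Its worst-case error is

$$\operatorname{err}(\underline\Delta)=\sup_{P\text{ regular}}P(\exists K:\underline\Delta_K>\Delta).$$

**Boundaries.** Let the planning scale $n$ tend to infinity, and take looks when $K/n\in\mathcal T$. The set $\mathcal T$ is either a finite set of positive integers or all of $(0,\infty)$. A *boundary* is a continuous function $w>0$ on $\mathcal T\times\mathbb S$ with $w(t,v)^2\ge c(1+|\log t|)$ for some $c>0$. Limits $\underline\Delta^{(n)}$ *match* $w$ at a regular law if, for each $t\in\mathcal T$ and $K=\lfloor nt\rfloor$,

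$$\underline\Delta^{(n)}_K\ \ge\ \hat\Delta_K-w(t,v)\,\mathrm{SE}_K-o_P(n^{-1/2}).$$

With tuning $\rho^2=1/(2n)$, CAQ matches $b_{1/2}$ with equality (Lemma A2), where

$$b_\gamma(t)=\sqrt{\frac{2(1+t)}{t}\log\frac{(1+t)^\gamma}{\alpha}} .$$

For a standard Brownian motion $W$ in $\mathbb R^k$, define

$$\Pi(w)=\mathbb P\big(\exists\,t\in\mathcal T,\ v\in\mathbb S:\ \langle W_t,v\rangle>\sqrt t\,w(t,v)\big).$$

When $w$ does not depend on $v$, this is the event that $\|W_t^+\|>\sqrt t\,w(t)$ for some $t$. The superscript denotes the coordinatewise positive part.

**One-arm.** We invert a cluster-robust score, following Francisco and Fuller [9]. Regularizing and clipping the score makes it monotone.

> **Algorithm 1: monotone one-arm score at look $K$ and threshold $x$**
>
> 1. Compute $D_a(x)=\big(\sum_{i\le K}\xi_{ai}(x)^2+Kn^{-1/3}\big)^{1/2}$ and $C_K=(Kn^{-1/3})^{1/2}/N_*$.
> 2. Return $Z_a(x)=\sum_{i\le K}\xi_{ai}(x)/D_a(x)$, clipped to $[-C_K,C_K]$.

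**Two-arm.** The scores are combined as follows, for any $k$.

> **Algorithm 2: MAQ with boundary $w$**
>
> 1. If $K<n^{5/6}$, report $-\infty$.
> 2. Otherwise accept $x\in\mathbb R^k$ when $\sum_av_aZ_a(x_a)\le w(K/n,v)$ for all $v\in\mathbb S$.
> 3. Report $\underline\Delta_K=\inf\{x_1+\dots+x_k:x\text{ is accepted}\}$.

Let $\ell_a(r)=\inf\{x:Z_a(x)\le r\}$ be the one-arm limit with multiplier $r$. For $k=2$ and a boundary that does not depend on $v$, MAQ reports

$$\inf_{0\le\varphi\le\pi/2}\{\ell_1(w\cos\varphi)+\ell_2(w\sin\varphi)\}.$$

So MAQ combines the *multipliers* in quadrature, where CAQ combines the half-widths.

## 3. Results

**Results (Structure).** The *pattern at* $x\in\mathbb R^k$ consists of the cluster sizes and the indicators $\mathbf 1\{X_{aij}>x_a\}$. Vector inequalities are coordinatewise.

**Theorem 1.** *Let $\underline\Delta$ be monotone. There are sequential tests $\psi^x_K\in\{0,1\}$, depending only on the pattern at $x$ and nondecreasing in its indicators, such that for every data set*

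$$\underline\Delta_K\le\inf\{x_1+\dots+x_k:\psi_K^x=0\},\tag{1}$$

*and*

$$\operatorname{err}(\underline\Delta)=\sup_x\ \sup_{P:\,\theta\le x}P(\exists K:\psi^x_K=1).\tag{2}$$

*The inner supremum includes nonregular laws. The right side of (1) is itself monotone, and exceeds $\Delta$ only if $\psi_K^\theta=1$.*

The pattern at the true quantiles does not change when an arm is rescaled about its quantile. A single test $\psi^\theta$ must therefore absorb the false alarms of every direction at once. This is the source of the price.

**Results (Exact price).** Call a limit *equivariant* if adding $d$ to all events of one arm adds $d$ to the limit. Call it *symmetric* if each $\underline\Delta_K$ ignores the order of the $K$ units in each arm. Write $\Phi$ for the standard normal CDF and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (lower bound).** *Let $\underline\Delta^{(n)}$ be monotone and let $w$ be a boundary. Then*

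$$\liminf_{n\to\infty}\operatorname{err}(\underline\Delta^{(n)})\ge\Pi(w)$$

*under either of the following conditions.*

*(a) For some regular law, the limits match $w$ at all of its rescalings $X_{aij}\mapsto\theta_a+s_a(X_{aij}-\theta_a)$, $s_a>0$.*

*(b) The limits are equivariant and symmetric. For some $\eta\in(0,1)$, every $t\in\mathcal T$ and every law with one Gaussian event per unit, they satisfy, at $K=\lfloor nt\rfloor$,*

$$\liminf_nP\Big(\underline\Delta^{(n)}_K\ge\Delta-\{w(t,v)+\Phi^{-1}(\eta)\}\,\mathrm{SE}_K\Big)\ge\eta .$$

Condition (a) allows any clustering, including the normal random-effects design of [1] at any fixed intra-cluster correlation. Condition (b) does not tie the limit to an estimator. It asks only for power $\eta$ against the shift that $\hat\Delta_K-w\,\mathrm{SE}_K$ detects with power $\eta$.

**Theorem 3 (attainment).** *Let $w$ be a boundary with $\Pi(w)<1/2$. Then MAQ is monotone, equivariant and symmetric. It matches $w$ at every regular law, and its worst-case error tends to $\Pi(w)$.*

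MAQ thus adapts fully to the unknown design effect. The price depends on the boundary and on the number of arms, but not on the clustering.

**Results (Single look).** For a constant boundary, $\Pi$ is a chi-bar-square tail probability [10].

**Corollary 4.** *Let $\mathcal T=\{1\}$, $k=2$ and $\alpha<1/2$. Under either condition of Theorem 2, the smallest constant boundary compatible with $\limsup\operatorname{err}\le\alpha$ is the root $c_\alpha$ of*

$$1-\Phi(c)+\tfrac14e^{-c^2/2}=\alpha .$$

*For $k$ arms, the corresponding constant is asymptotic to $\sqrt{k/2}$ as $k\to\infty$.*

| One-sided $\alpha$ | $z_\alpha$ | $c_\alpha$ | Relative sample size at 80% power | Least worst-case error at multiplier $z_\alpha$ | Worst-case error of bootstrap and melding |
|---|---|---|---|---|---|
| 0.05 | 1.645 | 2.057 | 1.36 | 0.115 | 0.200 |
| 0.025 | 1.960 | 2.353 | 1.30 | 0.062 | 0.117 |
| 0.01 | 2.326 | 2.700 | 1.25 | 0.027 | 0.056 |

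*Table 1: Asymptotic values for monotone two-arm limits at one look, computed from Corollary 4 and Proposition 7. The fourth column is $\{(c_\alpha+z_{0.2})/(z_\alpha+z_{0.2})\}^2$.*

**Results (Continuous monitoring).**

**Corollary 5.** *Let $\mathcal T=(0,\infty)$ and $\alpha<1/2$.*

*(i) $\Pi(b_{k/2})\le\alpha$. Hence MAQ with boundary $b_{k/2}$ has $\limsup\operatorname{err}\le\alpha$.*

*(ii) For $0<\gamma<k/2$, there is a constant $c(k,\gamma)>0$ with*

$$\Pi(b_\gamma)\ge c(k,\gamma)\,\alpha\,\{\log(1/\alpha)\}^{k/2-\gamma}.$$

*(iii) For $k=2$, CAQ's boundary satisfies*

$$\Pi(b_{1/2})\ge\frac{3\alpha}{2(1+\sqrt\alpha)^2},$$

*which exceeds $\alpha$ whenever $\alpha\le0.05$.*

For one arm, (i) gives all three properties of Section 1. For two arms and $\alpha\le0.05$, a monotone lower limit that matches CAQ's overspends the entire two-sided error budget by itself.

**Results (General monotone limits).** A strict loss of power remains without either condition of Theorem 2.

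**Proposition 6.** *Let $\mathcal T=\{1\}$, $\alpha\in(0,1)$ and $\delta>0$, and fix two distinct directions with positive coordinates. There are two sequences of one-event Gaussian laws, with these directions and with $\Delta=\delta\,\mathrm{SE}_n$, that have the following property. For any monotone limits with $\limsup\operatorname{err}\le\alpha$, the average of the two alarm probabilities $P(\underline\Delta^{(n)}_n>0)$ has limit superior strictly below the $z$-test power $\Phi(\delta-z_\alpha)$.*

Theorem 1 also gives the exact worst case of two existing methods. Take $N_*=1$, $k=2$ and one look at $K=n$. Let $I_1,I_2\in\{0,\dots,n\}$ be independent random ranks whose laws do not depend on the data, with

$$\frac{I_a-np_a}{\sqrt{np_a(1-p_a)}}\Rightarrow\mathcal N(0,1).$$

The *random-rank limit* is the $\alpha$-quantile, over the ranks, of $X_{1,(I_1)}+X_{2,(I_2)}$, where $X_{a,(0)}=-\infty$. The percentile bootstrap has this form [7]. So does melding the exact one-sample limits for continuous data [8], for which $I_a\sim\operatorname{Bin}(n,p_a)$.

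**Proposition 7.** *The worst-case error of a random-rank limit tends to $\alpha\{1+\log(1/\alpha)\}$.*

In particular, for all large $n$, the nominal 95% melded interval for a difference of medians has coverage below 89% at some smooth law.

## 4. Discussion

A monotone, honest QTE limit must pay for all ratios of the arms' scales simultaneously. Theorems 2 and 3 identify that cost as $\Pi(w)$. This does not contradict [1], whose method is not monotone and whose guarantee is an asymptotic confidence sequence [11] at each fixed law.

The least favorable smooth laws have densities that change quickly near the quantile. Our lower bounds do not cover methods that rely on a known bound on that change, and they do not cover nonmonotone methods. The exact constants are one-sided. They remain lower bounds for the total error of a two-sided interval, but we have not determined the two-sided optimum. MAQ's burn-in and regularizer were chosen for the proof and have not been tuned by simulation.

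## Appendix A: Proofs of the theorems

*Standing assumptions.* The quantities $k$, $N_*$ and $p_1,\dots,p_k$ are fixed. We drop the arm index when working in one arm.

**Structure.** We first show that smoothness does not reduce the worst-case error of a monotone limit.

**Lemma A1.** *If $\underline\Delta$ is monotone, then $P(\exists K:\underline\Delta_K>\Delta)\le\operatorname{err}(\underline\Delta)$ for every law $P$, regular or not.*

*Proof.* It suffices to bound the probability of $E=\{\max_{K\le K_0}\underline\Delta_K>\Delta+\epsilon\}$ for each $K_0$ and $\epsilon>0$.

With probability $\delta$, replace each unit of arm $a$ by a unit with a single event at $\theta_a$. This changes $P(E)$ by at most $kK_0\delta$. It preserves $\theta_a$ and makes $F_a(\theta_a)>p_a$.

Next add $\beta e^{\zeta}$ to each event, using independent standard normals $\zeta$. The new CDF is $C^\infty$. For small $\beta>0$, its $p_a$-quantile $y_a$ is at most $\theta_a+\epsilon/k$. With positive probability, some event lay strictly below $y_a$ before the noise was added. Hence the new density is positive at $y_a$. Given a unit containing such an event, the new count $S(y_a)$ is nondegenerate, so $\tau_a>0$. The new law is therefore regular.

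By monotonicity, $E$ implies an error under the new law. Thus $P(E)\le\operatorname{err}(\underline\Delta)+kK_0\delta$. Let $\delta\to0$. ∎

*Proof of Theorem 1.* For an integer $M\ge1$, define the two-valued data

$$X^{x,M}_{aij}=x_a+M\,\mathbf 1\{X_{aij}>x_a\}.$$

Set $\psi^x_K=1$ if $\underline\Delta_K(X^{x,M})>\sum_ax_a$ for some $M$, and $\psi^x_K=0$ otherwise. This depends only on the pattern at $x$ and is nondecreasing in its indicators.

Any finite data set satisfies $X\le X^{x,M}$ for large $M$. So $\psi^x_K=0$ implies $\underline\Delta_K(X)\le\sum_ax_a$, which proves (1). Taking $x=\theta$ gives "$\le$" in (2).

If $\theta\le x$, the quantile vector of $X^{x,M}$ is exactly $x$. By Lemma A1, the event $\{\exists K:\underline\Delta_K(X^{x,M})>\sum_a x_a\}$ has probability at most $\operatorname{err}(\underline\Delta)$. These events increase with $M$, which gives "$\ge$" in (2).

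Finally, increasing the data shrinks the set in (1), so its infimum is monotone. The infimum is at most $\Delta$ when $\theta$ belongs to the set. ∎

**One-arm expansions.** At a regular law, put

$$G_{K,a}=\frac1{\tau_a\sqrt K}\sum_{i\le K}\xi_{ai}(\theta_a).$$

The vectors $G_{\lfloor nt\rfloor}$ converge jointly, over finitely many $t$, to $W_t/\sqrt t$. The next lemma is a standard weak Bahadur argument [A].

**Lemma A2.** *Fix a regular law and $K=\lfloor nt\rfloor$. Uniformly over bounded $u$ and $z$:*

*(i) $Z(\theta+u\sigma/\sqrt K)=G_K-u+o_P(1)$.*

*(ii) The pooled order statistic of rank $r=p\sum_iN_i-z\tau\sqrt K$ equals $\theta+\sigma\{G_K-z+o_P(1)\}/\sqrt K$.*

*Proof.* For fixed $u$, the sum $\sum_i\{\xi_i(\theta+u\sigma/\sqrt K)-\xi_i(\theta)\}$ has mean $-u\tau\sqrt K+o(\sqrt K)$. Its terms have one sign and are bounded by $N_*$, so its variance is $O(\sqrt K)$. Hence

$$\frac1{\tau\sqrt K}\sum_i\xi_i(\theta+u\sigma/\sqrt K)=G_K-u+o_P(1).$$

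Monotonicity in $u$ makes this uniform on bounded sets. On such sets $\sum_i\xi_i^2$ changes by $O_P(\sqrt K)$, so $D^2/K\to\tau^2$ in probability. Since $C_K\to\infty$, (i) follows. For (ii), use that $X_{(r)}\le x$ exactly when $\sum_i\xi_i(x)\le p\sum_iN_i-r$. ∎

In particular,

$$\hat\Delta_K-\Delta=\mathrm{SE}_K\{\langle G_K,v\rangle+o_P(1)\}.\tag{3}$$

CAQ's ranks correspond to $z=\pm b_{1/2}(t)+o_P(1)$. Its half-widths are therefore $b_{1/2}(t)\sigma_a/\sqrt K+o_P(n^{-1/2})$, as asserted in Section 2.

**Lower bound.** Fix $\epsilon>0$ and finitely many pairs $(t_j,v_j)$, where each $v_j$ has positive coordinates. Put $K_j=\lfloor nt_j\rfloor$ and $w_j=w(t_j,v_j)$. We prove

$$\liminf_n\operatorname{err}(\underline\Delta^{(n)})\ge\mathbb P\big(\exists j:\langle W_{t_j},v_j\rangle>\sqrt{t_j}\,(w_j+\epsilon)\big).\tag{4}$$

Theorem 2 follows by letting $\epsilon\to0$ and exhausting a countable dense set of pairs, since $W$ and $w$ are continuous.

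*Case (a).* Draw data $X$ from the given law. Let $X^{(j)}$ be a rescaling of these same data that has direction $v_j$. All the $X^{(j)}$ share the quantile vector $\theta$, the pattern at $\theta$ and the vectors $G_K$.

By matching and (3), outside an event of vanishing probability,

$$\langle G_{K_j},v_j\rangle>w_j+\epsilon\quad\Longrightarrow\quad\underline\Delta^{(n)}_{K_j}(X^{(j)})>\Delta .$$

By (1), the right side implies $\psi^\theta_{K_j}=1$ for the common pattern. Now (2) and the central limit theorem give (4).

*Case (b).* Consider data with one event per unit. By equivariance and symmetry, $\psi_K^x$ is a function of the counts $r_a=\sum_iS_{ai}(x_a)$ alone, and this function does not depend on $x$. Standardize the counts as

$$z_a(r)=\frac{Kp_a-r_a}{\sqrt{Kp_a(1-p_a)}} .$$

Fix $R<\infty$ and $j$. We claim that, for all large $n$, the test at look $K_j$ rejects every count vector with $\|z(r)\|\le R$ and $\langle z(r),v_j\rangle\ge w_j+\epsilon$.

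Otherwise some such $r=r^{(n)}$ is accepted along a subsequence. Draw data from a Gaussian law with direction $v_j$, and take $x_a=X_{a,(r_a)}$. There are almost surely no ties, so the counts at $x$ are exactly $r$. Inequality (1) and Lemma A2(ii) give

$$\underline\Delta^{(n)}_{K_j}\le\sum_aX_{a,(r_a)}\le\Delta+\mathrm{SE}_{K_j}\{\langle G_{K_j},v_j\rangle-w_j-\epsilon+o_P(1)\}.$$

Along the subsequence, the probability in condition (b) then has limit superior at most $\Phi(\Phi^{-1}(\eta)-\epsilon)<\eta$. This contradiction proves the claim.

Under any one-event Gaussian law, the standardized counts at $\theta$ are $G_K$. Apply the claim for every $j$, use (2) and the central limit theorem, and let $R\to\infty$. This gives (4). ∎

**Attainment.** We use Ehrhard's inequality [B]. For a standard Gaussian measure $\mu$ and closed convex sets $A,B$ of positive measure, it states that

$$\Phi^{-1}\big(\mu(\tfrac12A+\tfrac12B)\big)\ge\tfrac12\Phi^{-1}(\mu(A))+\tfrac12\Phi^{-1}(\mu(B)).$$

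**Lemma A3.** *Let $U$ be a centered Gaussian vector, $Y$ an independent symmetric vector and $A$ a closed convex set. Then $\mathbb P(U+Y\in A)\le\max\{\frac12,\mathbb P(U\in A)\}$.*

*Proof.* Fix $y$ and put $q_\pm=\mathbb P(U\pm y\in A)$ and $q=\mathbb P(U\in A)$. By symmetry of $Y$, it suffices to bound $(q_++q_-)/2$.

If $q_+q_-=0$, this average is at most $1/2$. Otherwise, write $U$ as a linear image of a standard Gaussian. Ehrhard's inequality gives $\Phi^{-1}(q_+)+\Phi^{-1}(q_-)\le2\Phi^{-1}(q)$. The case $q=1$ is trivial. For $q<1$, use

$$\Phi(a+d)+\Phi(a-d)\le2\max\{\tfrac12,\Phi(a)\}.$$

For $a\ge0$ this holds because the left side decreases in $|d|$. For $a<0$ the left side is at most one. ∎

The proof of Theorem 3 has five steps.

*Step 1: monotonicity.* Let $Z=\sum_i\xi_i/D$ be the unclipped score, and vary $\xi_i$ within $[-N_*,N_*]$. Then

$$\frac{\partial Z}{\partial\xi_i}=\frac1D\Big(1-\frac{\xi_iZ}{D}\Big).$$

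This is nonnegative whenever $|Z|\le C_K$, because $C_K\le D/N_*$. So the clipped score is nondecreasing in each $\xi_i$. It is therefore nondecreasing in the events and nonincreasing in $x$.

Increasing the events shrinks the accepted set, so MAQ is monotone. Equivariance and symmetry are immediate.

*Step 2: matching.* Fix a regular law and $K=\lfloor nt\rfloor$, and write $x_a=\theta_a+u_a\sigma_a/\sqrt K$. By (3), we must show that every accepted $x$ satisfies

$$\langle u,v\rangle\ge\langle G_K,v\rangle-w(t,v)-o_P(1).\tag{5}$$

The acceptance constraints for the coordinate directions bound each $Z_a(x_a)$ above. By Lemma A2(i) and Step 1, all accepted points then satisfy $\min_au_a\ge-R$, with probability arbitrarily near one when $R$ is large.

If an accepted point has a coordinate above a sufficiently large constant $R'$, then (5) holds with probability near one, since every $v_a$ is positive. On the remaining box $[-R,R']^k$, (5) follows from Lemma A2(i) and the acceptance constraint for $v$.

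*Step 3: reduction to centered scores.* Consider any sequence of laws, which may depend on $n$. An error requires that $x=\theta$ be rejected.

We have $\mathbb E\xi_i(\theta)\le0$. Independently switch each indicator $\mathbf 1\{X_{ij}\le\theta\}$ from one to zero, with a probability chosen to make the mean zero. By Step 1 this can only add rejections. So we may assume that the $\xi_i$ are centered and bounded by $N_*$, with variance $\tau^2\ge0$.

Put $\bar\tau^2=\tau^2+n^{-1/3}$. Hoeffding's inequality gives

$$\sum_{K\ge n^{5/6}}P\Big(\Big|\frac1K\sum_{i\le K}\xi_i^2-\tau^2\Big|>n^{-3/8}\Big)\le\sum_{K\ge n^{5/6}}2e^{-2Kn^{-3/4}/N_*^4}\to0 .$$

Outside an event of vanishing probability, therefore, $D^2=(1+o(1))K\bar\tau^2$ uniformly over $K\ge n^{5/6}$. We work off that event.

*Step 4: very early and very late looks.* Consider the looks with $2^jn\le K<2^{j+1}n$, where $j\in\mathbb Z$ and $2^{j+1}>n^{-1/6}$. By the growth condition on $w$, a rejection there requires that some arm have

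$$\sum_{i\le K}\xi_i\ge y_j\bar\tau\sqrt{2^jn},\qquad y_j=c_1\sqrt{1+|j|},$$

where $c_1>0$ depends only on $w$ and $k$. The maximal Bernstein inequality [C] bounds the probability of this, for one arm, by

$$\exp\Big\{-\frac{y_j^2}{4+N_*y_j/(\bar\tau\sqrt{2^jn})}\Big\}.$$

Since $\bar\tau^2\ge n^{-1/3}$, the ratio $y_j/(\bar\tau\sqrt{2^jn})$ tends to zero uniformly over these $j$. For large $n$ the bound is thus at most $e^{-y_j^2/5}$, which is summable over $j$. Hence looks with $K/n\notin[1/T,T]$ contribute arbitrarily little when $T$ is large.

*Step 5: the remaining looks.* For a continuous path $g$, define the continuous convex functional

$$\Psi(g)=\max_{t\in\mathcal T\cap[1/T,T],\ v\in\mathbb S}\frac{\langle g(t),v\rangle}{\sqrt t\,w(t,v)} .$$

Pass to a subsequence along which $\tau_a/\bar\tau_a\to\lambda_a\in[0,1]$ for every arm, and let $\Lambda=\operatorname{diag}(\lambda_a)$. The variables $\xi_{ai}/(\bar\tau_a\sqrt n)$ are bounded by $N_*n^{-1/3}$. By the functional central limit theorem for triangular arrays, their partial sums converge to $\Lambda W$. Clipping is inactive on this window with probability tending to one. So the rejection probability has limit superior at most $\mathbb P(\Psi(\Lambda W)\ge1)$.

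The variable $\Psi(W)$ has no atoms. To see this, write $W_t=\widetilde W_t+t\zeta\mathbf 1$ on $[0,T]$, where $\zeta=\langle W_T,\mathbf 1\rangle/(kT)$ is independent of $\widetilde W$. Given $\widetilde W$, the functional is strictly increasing in $\zeta$. Consequently,

$$\lim_{\epsilon\downarrow0}\mathbb P(\Psi(W)>1-\epsilon)=\mathbb P(\Psi(W)>1)\le\Pi(w)<\tfrac12 .$$

Now $W$ has the law of $\Lambda W+(I-\Lambda^2)^{1/2}W'$, with $W'$ an independent copy. Apply Lemma A3 to the convex constraint $\Psi\le1-\epsilon$ on finite sets of times, and let those sets become dense. For small $\epsilon$ this gives

$$\mathbb P(\Psi(\Lambda W)\ge1)\le\mathbb P(\Psi(W)>1-\epsilon).$$

Letting $\epsilon\to0$ and then $T\to\infty$ shows that $\limsup\operatorname{err}\le\Pi(w)$. The reverse inequality follows from Theorem 2(a) and Step 2. ∎

## Appendix B: Boundary calculations

*Proof of Corollary 4.* For $k=2$, the number of positive coordinates of $W_1$ is $0$, $1$ or $2$, with probabilities $\frac14,\frac12,\frac14$. Given that number, $\|W_1^+\|^2$ is chi-square with that many degrees of freedom. Thus $\Pi(c)=1-\Phi(c)+\frac14e^{-c^2/2}$, and Theorems 2 and 3 give the first claim. The second follows from $\|W_1^+\|^2/k\to1/2$ in probability. ∎

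*Proof of Corollary 5.* We use the mixture martingales of Robbins [D].

(i) Apply Ville's inequality to $(1+t)^{-k/2}\exp\{\|W_t\|^2/(2(1+t))\}$, and use $\|W_t^+\|\le\|W_t\|$.

For (ii) and (iii), let $M_t$ be a continuous nonnegative martingale with $M_0=1$ and $M_t\to0$ almost surely. If $M_t\le\bar M$ up to the first crossing of the boundary, optional stopping gives $\Pi\ge1/\bar M$. Both martingales below tend to zero by the law of the iterated logarithm, and both are nondecreasing functions of $W_t$. Up to the first crossing,

$$W_t\le r_t\sqrt{1+t}\;u\quad\text{for some }u\in\mathbb S,\qquad r_t^2=2\log\frac{(1+t)^\gamma}\alpha\ge2\log\frac1\alpha>1 .$$

(ii) Choose $C$ so that $M_0=1$ in

$$M_t=C\int_{[0,\infty)^k}\exp\{\langle y,W_t\rangle-(1+t)\|y\|^2/2\}\,\|y\|^{2\gamma-k}\,dy .$$

Rescale $y$ by $\sqrt{1+t}$ and complete the square. Up to the crossing,

$$M_t\le\frac C\alpha\int_{\mathbb R^k}e^{-\|y-r_tu\|^2/2}\|y\|^{2\gamma-k}\,dy\le\frac{C'}{\alpha}\,r_t^{2\gamma-k}.$$

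The last step splits the integral at $\|y\|=r_t/2$. Since $2\gamma<k$, the lower bound on $r_t$ proves the claim.

(iii) Let

$$m(x,t)=\sqrt{2/\pi}\int_0^\infty e^{yx-(1+t)y^2/2}\,dy\le\frac{2}{\sqrt{1+t}}\,e^{x^2/(2(1+t))}.$$

Take $M_t=\frac13\sum_{j=0}^2m(\langle W_t,u_j\rangle,t)$, where $u_j$ is the unit vector at angle $j\pi/4$. If $u$ has angle $\omega$, then up to the crossing

$$M_t\le\frac2{3\alpha}\sum_{j=0}^{2}\alpha^{\sin^2(\omega-j\pi/4)} .$$

Add the term $j=3$ and put $\kappa=\frac12\log(1/\alpha)$. The enlarged sum equals

$$2\sqrt\alpha\,\{\cosh(\kappa\cos2\omega)+\cosh(\kappa\sin2\omega)\}\le2\sqrt\alpha\,(\cosh\kappa+1)=(1+\sqrt\alpha)^2 ,$$

where the inequality follows term by term from the power series. This gives the stated bound. Finally, $(1+\sqrt{0.05})^2<3/2$. ∎

## Appendix C: General monotone limits and random ranks

*Proof of Proposition 6.* Call the directions $v_0$ and $v_1$. For $v=v_j$, take one Gaussian event per unit, with $\sigma=v$ and $\theta_a=\delta v_a^2/\sqrt n$. Then $\Delta=\delta\,\mathrm{SE}_n$, and

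$$P(X_{ai1}>0)=1-p_a+\delta v_a\sqrt{p_a(1-p_a)/n}+O(1/n).$$

Let $L_{j,n}$ be the likelihood ratio of the pattern at $0$, relative to the null exceedance probabilities $1-p_a$. Under that null, the two ratios converge jointly in law to $L_j=\exp\{\delta\langle W_1,v_j\rangle-\delta^2/2\}$. They are uniformly integrable, because they and their limits have mean one.

By (1), an alarm implies $\psi_n^0=1$. By (2), this event has null probability at most $\operatorname{err}$. For every $c>0$, the average power therefore has limit superior at most

$$c\alpha+\mathbb E\big(\tfrac12L_0+\tfrac12L_1-c\big)^+ .$$

Take $c=e^{\delta z_\alpha-\delta^2/2}$, for which $c\alpha+\mathbb E(L_j-c)^+=\Phi(\delta-z_\alpha)$ for both $j$. The variables $L_0-c$ and $L_1-c$ have opposite signs with positive probability. Convexity of the positive part then makes the displayed bound strictly smaller than $\Phi(\delta-z_\alpha)$. ∎

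*Proof of Proposition 7.* Order statistics are nondecreasing in the data, so the limit is monotone. Write $\mathbb P^*$ for probability over the ranks, and let $r_a$ be the number of events of arm $a$ at or below $x_a$. Evaluating the limit on $X^{x,M}$ shows that $\psi^x_n=1$ exactly when

$$\mathbb P^*\big(\{I_1\le r_1,\ I_2\le r_2\}\cup\{I_1I_2=0\}\big)<\alpha .$$

This test is nonincreasing in the counts. The supremum in (2) is therefore attained when $r_a\sim\operatorname{Bin}(n,p_a)$.

In that case $\mathbb P^*(I_1I_2=0)\to0$, and the two variables $\mathbb P^*(I_a\le r_a)$ converge in law to independent uniforms $U_1,U_2$. The worst-case error thus tends to

$$\mathbb P(U_1U_2<\alpha)=\alpha\{1+\log(1/\alpha)\}.\qquad∎$$

## Appendix references

A. Ghosh (1971). A new proof of the Bahadur representation of quantiles and an application. Ann. Math. Statist. 42, 1957–1961.

B. Ehrhard (1983). Symétrisation dans l'espace de Gauss. Math. Scand. 53, 281–301.

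C. Freedman (1975). On tail probabilities for martingales. Ann. Probab. 3, 100–118.

D. Robbins (1970). Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1397–1409.
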